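# Kernel Stein Discrepancies Control Moments of Low-Leverage Regression Posteriors with Polynomial Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Suitable kernel Stein discrepancies (KSDs) control moments in each fixed dimension. We show that this control can be polynomial in the dimension. We consider log-concave regression posteriors with $d$ parameters and $N\ge d$ observations, with likelihood terms analytic in a strip, a bounded condition number near the mode, and leverages at most $N^{-\delta}$. Up to a stretched-exponentially small term, the error in every moment of fixed order is at most $N^{O(1)}(\mathrm{KSD}+\mathrm{KSD}^{c\delta})$. This holds for the default inverse multiquadric kernel and any weighted sample that passes a direct check on its range. It holds for a new kernel without that check if the Hessian near the mode is within $N^{-\delta}$ of the identity. For logistic regression with Gaussian covariates and a bounded posterior mode, the results cover $d\le N^{1-\delta}$, and a quasi-polynomial version reaches $d\le cN/\log^3N$. Without the regression structure, exponentially many points can be necessary, even when the Hessian is nearly constant. The proofs rest on a dimension-free expansion of the moment map.

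## 1 Introduction

Let $P$ be a distribution on $\mathbb R^d$ whose density is known up to a constant, and let $Q$ be a weighted sample meant to approximate it. The sample may come from a biased Markov chain, a particle method or an optimizer, so we assume nothing about its origin. We want to bound the moment error

$$M_q(P,Q)=\sup_{f\in\mathcal F_q}|\mathbb E_Qf-\mathbb E_Pf|,\qquad \mathcal F_q=\Big\{x\mapsto\prod_{l=1}^j(u_l\cdot x):\ 1\le j\le q,\ |u_l|=1\Big\}.$$

For $q=2$, this covers the Euclidean error of the mean and the operator-norm error of the second-moment matrix.

Stein discrepancies [Gorham and Mackey, 2015] assess $Q$ using only the score of $P$ at the sample points. The kernel Stein discrepancy (KSD) has a closed form [Chwialkowski et al., 2016, Liu et al., 2016, Oates et al., 2017]. With suitable kernels it controls weak convergence to dissipative targets [Gorham and Mackey, 2017, Barp et al., 2024]. Kanagawa, Gretton and Mackey [2022] added a tilted linear kernel and obtained control of moments. The revision of that paper with Barp characterizes $q$-Wasserstein convergence and gives rates.

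These are results in fixed dimension. Their explicit bounds come from mollifying a Stein solution in $\mathbb R^d$, and they do not show that a KSD polynomially small in $d$ forces an accurate mean. Under their assumptions it need not: Proposition 4.2 gives well-conditioned log-concave targets for which no local diagnostic can certify the mean from $e^{d/10}$ points. The question is therefore whether polynomial control is possible for the posteriors on which KSDs are used.

We answer this question for regression posteriors of low leverage. Under the conditions of Section 2.3, with $N$ observations and leverages at most $N^{-\delta}$, Corollary 3.4 gives

$$M_q(P,Q)\le N^{C}\big(\mathcal S+\mathcal S^{c\delta}+e^{-N^{\delta/9}}\big).\tag{1}$$

Here $\mathcal S$ is the KSD, and $c,C$ do not depend on $d$, $N$ or $\delta$. We prove (1) for two kernels.

1. The default inverse multiquadric (IMQ) kernel works at any bounded condition number. The sample must lie in a prescribed ball, and each linear predictor must vary little across it. Both requirements are read directly from the sample, and exact samples meet them with high probability.
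2. A new kernel, built from Matérn kernels on the linear predictors, needs no such check. It satisfies (1) when the Hessian near the mode is within $N^{-\delta}$ of the identity. It satisfies a quasi-polynomial bound at any bounded condition number.

Exact samples of size $n$ have KSD at most $N^Cn^{-1/2}$ in root mean square, so polynomially many of them certify their own moments. For logistic regression with Gaussian covariates and a bounded mode, both results apply when $d\le N^{1-\delta}$.

Our method is to change the diffusion used in Stein's method. The Langevin diffusion composes the nonlinear score with itself, and we do not know how to approximate the resulting Stein solution cheaply in a reproducing kernel Hilbert space (RKHS). We use a diffusion with *linear* drift instead. Its diffusion matrix comes from the moment map [Cordero-Erausquin and Klartag, 2015, Fathi, 2019]. We show that the associated Monge–Ampère equation can be solved to high accuracy, uniformly on a large ball, by repeated averaging along rays. Each step gains a power of the leverage, with no loss in $d$. The kernel does not need to know this matrix.

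The closest earlier results are the following. For Gaussian targets, polynomial Stein discrepancies determine moments exactly [Srinivasan et al., 2024]. Passing from there to regression posteriors uses a Gaussian approximation, which in general needs $d^2\ll N$ [Katsevich, 2023]. Katsevich and Katsevich [2026] expand Laplace integrals beyond that range; our concern is the error of an arbitrary sample. Bizeul and Klartag [2026] prove dimension-free polynomial approximation in $L^2$ of a strongly log-concave law, and Baliga [2026] compares two regular laws with matching moments. Neither applies to an atomic $Q$, for which we need uniform approximation. To our knowledge, (1) is the first bound polynomial in the dimension for KSD moment control on these posteriors.

## 2 Background

### 2.1 Notation and definitions

**Vectors and matrices.** We write $|\cdot|$ for the Euclidean norm on $\mathbb C^d$, $u\cdot v=\sum_au_av_a$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a matrix $M$, let $M:\nabla^2F=\sum_{a,b}M_{ab}\partial_a\partial_bF$. A *Hessian field* is a symmetric matrix field $W$ for which $\partial_cW_{ab}$ is symmetric in all three indices.

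**Constants.** We fix an integer $q\ge1$ and a number $B\ge2$. The positive constants $c,C,C_0$ depend only on $q$ and $B$, and $c,C$ may change between lines. As $N\ge2$, constant factors are absorbed into $N^C$.

**Kernels.** We use three standard facts [Aronszajn, 1950]:

- Products satisfy $\|f_1f_2\|_{k_1k_2}\le\|f_1\|_{k_1}\|f_2\|_{k_2}$.
- If $k-\alpha k'$ is positive semidefinite for some $\alpha>0$, then $\|f\|_k\le\alpha^{-1/2}\|f\|_{k'}$.
- Composing a function and its kernel with the same map does not increase the norm.

The Matérn kernel $\kappa(t)=(1+|t|)e^{-|t|}$ has RKHS $H^2(\mathbb R)$, with an equivalent norm. For the kernel $e^{-t|x-y|^2}$ and a polynomial $p$ [Steinwart et al., 2006],

$$\big\|e^{-t|\cdot-m|^2}p\big\|^2=\sum_j\frac{\|\nabla^jp(m)\|_F^2}{j!\,(2t)^j}.\tag{2}$$

### 2.2 The Langevin kernel Stein discrepancy

Let $P$ have density proportional to $e^{-V}$, and let $\mathcal T_Pg=\operatorname{div}g-\nabla V\cdot g$. For a scalar kernel $k$ with RKHS $\mathcal H_k$, define

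$$\mathcal S_k(Q)=\sup\big\{|\mathbb E_Q\mathcal T_Pg|:\ g\in\mathcal H_k^d,\ \|g\|_k\le1\big\}.$$

Then $\mathcal S_k(Q)^2=\iint k_P\,dQ\,dQ$, where

$$k_P(x,y)=\sum_a\big(\partial_{x_a}-\partial_aV(x)\big)\big(\partial_{y_a}-\partial_aV(y)\big)k(x,y).$$

Throughout, $Q$ is a probability measure with a finite moment of order $q+1$. This makes all the integrals below finite.

### 2.3 Regression targets

We assume the next three conditions everywhere except in Sections 4.2 and 7.2. They are meant to hold after an affine change of variables, such as centering at the mode and whitening by the Hessian there. Moment errors are measured in those coordinates. The constant $C_0$ is sufficiently large.

**Condition 2.1** (Regression form). The potential $V$ is convex, and

$$V(x)=\tfrac12x\cdot\Sigma x+v_0\cdot x+\sum_{i=1}^N\varphi_i(a_i\cdot x),\qquad N\ge\max(d,2),$$

with $\Sigma$ symmetric. Each $\varphi_i''$ extends holomorphically to $|\operatorname{Im}t|<1$, where $|\varphi_i''|\le B$.

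**Condition 2.2** (Design). We have $\|\sum_ia_ia_i^\top\|\le B$ and $\max_i|a_i|^2\le h$, where $1/N\le h\le1$. We call $h$ the leverage.

**Condition 2.3** (Conditioning). We have $\nabla V(0)=0$. On the ball $\mathbb B=\{x\in\mathbb R^d:|x|\le R\}$, where $C_0\sqrt d\le R\le N$,

$$\|\nabla^2V-I\|\le\eta\le1-1/B.$$

A balanced design has $h$ of order $d/N$. The conditions imply $\|\Sigma-I\|\le1+B^2$ and $|\nabla V(x)|\le C|x|$. They also imply $|\varphi_i^{(n)}|\le B(n-2)!$ on $\mathbb R$ for $n\ge2$.

### 2.4 Diffusions with linear drift

The diffusion Stein operator of Gorham et al. [2019] is $g\mapsto\mathcal T_P(\tau g)$ for a matrix field $\tau$. Fathi [2019] observed that the moment map gives a $\tau$ for which the drift is linear. We need a local form of that observation, with a residual term.

**Lemma 2.4.** Let $W$ be a smooth positive definite Hessian field on an open subset of $\mathbb R^d$, and let $m\in\mathbb R^d$. Put $\tau=W^{-1}$ and $s_W(x)=W(x)(x-m)-\nabla\log\det W(x)$. For every smooth scalar function $v$,

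$$\mathcal T_P(\tau\nabla v)=\tau:\nabla^2v-(x-m)\cdot\nabla v-(\nabla V-s_W)\cdot\tau\nabla v.\tag{3}$$

Moreover,

$$\nabla s_W=\big(1+(x-m)\cdot\nabla\big)W-\nabla^2\log\det W.\tag{4}$$

**Proof.** By the symmetry of $\nabla W$,

$$\sum_b\partial_b\tau_{ab}=-\sum_{b,c,e}\tau_{ac}(\partial_cW_{be})\tau_{eb}=-(\tau\nabla\log\det W)_a.$$

Thus $\operatorname{div}\tau-\tau s_W=-(x-m)$, and (3) follows from the product rule. Differentiating $s_W$ and using the same symmetry gives (4). ∎

## 3 Main results

Our bounds involve a radius $\rho$ and an integer order $L\ge1$. Call $(\rho,L)$ *admissible* if

$$(C_0\,hL^2\log N)^{1/3}\le\rho\le\frac1{4B^3}.\tag{5}$$

This implies $L\le\sqrt N$ and $\rho\ge2N^{-1/3}$.

### 3.1 A uniform approximate solution of the Stein equation

On $\mathbb C^d$, define a norm and a family of convex open sets by

$$\|\zeta\|_*=\max\Big\{\max_i|a_i\cdot\zeta|,\ \frac{|\zeta|}{N^2}\Big\},\qquad\Omega_r=\{x+\zeta:\ x\in\mathbb B,\ \|\zeta\|_*<r\}.$$

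A standard Gaussian vector has Euclidean length about $\sqrt d$, but its $*$-norm is only $O(\sqrt{h\log N})$. This is the small parameter of the expansion.

**Proposition 3.1.** Let $(\rho,L)$ be admissible, $m\in\mathbb B$ and $f\in\mathcal F_q$. There exist $b\in\mathbb R^d$, a real number $\bar f$ with $|\bar f|\le N^C$, a symmetric matrix field $\tau$ and a vector field $g$ with the following properties. Both fields are holomorphic on $\Omega_{\rho/2}$ and real at real points, with $\|\tau\|\le8B$ and $|g|\le N^C$ there. On $\mathbb B$ we have $\tau\succeq I/2$ and, for every real unit vector $u$,

$$\big|\mathcal T_P(\tau u)+u\cdot(x-m)+b\cdot\tau u\big|\le N^C\rho^L,\tag{6}$$

$$\big|\mathcal T_Pg+f-\bar f+b\cdot g\big|\le N^C\rho^L.\tag{7}$$

**Proof.** We solve $\nabla s_W=\nabla^2V$ approximately by inverting the first operator in (4) along rays and treating the log-determinant as a perturbation. The vector $b$ is the constant of integration. The full proof is in Section 6.3. ∎

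The vector $b$ will be small when $m$ is close to the mean of $P$. Centering an expansion at the mean instead of the mode is an old idea in statistical physics [Plefka, 1982].

### 3.2 The IMQ KSD controls moments of samples with small spread

For $Q$ supported in $\mathbb B$ with mean $\bar x$, define the *spread*

$$\operatorname{spr}(Q)=\max_i\ \sup_{x\in\operatorname{supp}Q}|a_i\cdot(x-\bar x)|.$$

For $n$ points it is computed in $O(nNd)$ operations. It plays the role that uniform integrability has in Kanagawa et al. [2022].

**Theorem 3.2.** Let $k_{\rm IMQ}(x,y)=(1+|x-y|^2)^{-1/2}$, and let $(\rho,L)$ be admissible. If $Q$ is supported in $\mathbb B$ and $\operatorname{spr}(Q)\le\rho^2$, then

$$M_q(P,Q)\le N^C(4\rho)^L+N^{CL}\big(\mathcal S_{k_{\rm IMQ}}(Q)+e^{-R/2}\big).$$

**Proof.** We apply Proposition 3.1 at the sample mean and approximate the fields by Taylor polynomials. See Section 6.4. ∎

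### 3.3 A kernel that needs no condition on the spread

Define

$$k_A(x,y)=(1+x\cdot y)^{q-1}\exp\Big(\frac1N\sum_{i=1}^N\kappa\big(a_i\cdot(x-y)\big)\Big)+w(x)w(y)\,x\cdot y,\qquad w(x)=\frac{\langle x\rangle^{q-1}}{1+e^{R-\langle x\rangle}}.\tag{8}$$

The first term represents products of a few smooth functions of the linear predictors at polynomial cost. The second is a tilted linear kernel as in Kanagawa et al. [2022], with a tilt that switches on at radius $R$. One evaluation of the Stein kernel takes $O(Nd)$ operations.

**Theorem 3.3.** Let $(\rho,L)$ be admissible. For every $Q$ with a finite moment of order $q+1$,

$$M_q(P,Q)\le N^C(\eta+2B^2\rho)^{L/2}+N^{CL}\big(\mathcal S_{k_A}(Q)+e^{-R/2}\big).$$

**Proof.** We apply Proposition 3.1 at the mean of $P$ and truncate $g$ according to the number of likelihood factors and derivatives in each term. See Section 6.5. ∎

Optimizing over $L$ gives the following two corollaries, which are proved in Section 6.6.

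**Corollary 3.4** (Polynomial control). Let $0<\delta\le1$ and $N\ge N_0(\delta,q,B)$. Suppose $h\le N^{-\delta}$ and $R\ge N^\delta$. Then (1) holds in each of the following cases:

(a) $\mathcal S=\mathcal S_{k_{\rm IMQ}}(Q)$, where $Q$ is supported in $\mathbb B$ and $\operatorname{spr}(Q)\le N^{-\delta/4}$;

(b) $\mathcal S=\mathcal S_{k_A}(Q)$ and $\eta\le N^{-\delta}$.

**Corollary 3.5** (Quasi-polynomial control). Let $0<\varepsilon\le1$ and $\ell=\log(N/\varepsilon)$. Suppose $h\ell^2\log N\le c$ and $R\ge C\ell\log N$. Then $\mathcal S_{k_A}(Q)\le N^{-C\ell}$ implies $M_q(P,Q)\le\varepsilon$.

These bounds are deterministic. They remain valid when the points or weights have been chosen to minimize the KSD, as in Stein importance sampling and Stein thinning [Liu and Lee, 2017, Riabiz et al., 2022].

### 3.4 Polynomially many exact samples are certified

**Proposition 3.6.** Let $P_n$ be the empirical measure of $n$ independent draws from $P$. For both kernels, $\mathbb E\,\mathcal S(P_n)^2\le N^C/n$.

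Suppose further that $h$, $R$ and $N$ are as in Corollary 3.4, that $e^{-N^{\delta/10}}\le\varepsilon\le1$, and that $n=\lceil(N/\varepsilon)^{C/\delta}\rceil$. With probability at least $0.99$, $P_n$ meets the requirements of case (a), and the right side of (1) is at most $\varepsilon$ for both kernels.

**Proof.** See Section 6.6. ∎

## 4 Examples

### 4.1 Bayesian logistic regression

Let $\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,I_d)$ covariates, with labels $y_i\in\{0,1\}$. Take the negative log-likelihood $\sum_i[\log(1+e^{\xi_i\cdot\beta})-y_i\,\xi_i\cdot\beta]$ and a Gaussian or flat prior. Let $\hat\beta$ be a posterior mode and $H$ the Hessian of the negative log-posterior there. Use the coordinates $x=H^{1/2}(\beta-\hat\beta)$.

**Proposition 4.1.** Fix $b_0\ge1$. There are constants $B,c,C,N_0$, depending only on $b_0$ and $q$, such that the following holds when $N\ge N_0$ and $d\le cN$. With probability at least $1-2/N$ over the covariates, simultaneously for all labels and priors with $|\hat\beta|\le b_0$, Conditions 2.1–2.3 hold with

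$$h=\frac{C(d+\log N)}N,\qquad R=(dN)^{1/4},\qquad\eta=C(d/N)^{1/8}.$$

**Proof.** See Section 7.1. ∎

The model may be misspecified. If $d\le N^{1-\delta}$ and $N$ is large, both cases of Corollary 3.4 apply with $\delta/9$ in place of $\delta$. If $d\le cN/\log^3N$, Corollary 3.5 shows that $\mathcal S_{k_A}(Q)\le e^{-C\log^2N}$ implies $M_q(P,Q)\le1/N$.

### 4.2 A caution: conditioning alone is not enough

**Proposition 4.2.** Let $d$ exceed an absolute constant, and let $1/d\le\eta\le1/2$. Given any $n\le e^{d/10}$ points of $\mathbb R^d$, there is a $C^1$ potential $V$ such that

- $\nabla V(x)-x$ is $\eta$-Lipschitz on $\mathbb R^d$;
- $V(x)=|x|^2/2$ near the origin and near each of the points;
- the mean of the distribution with density proportional to $e^{-V}$ has norm at least $\eta\sqrt d/400$.

**Proof.** This is a fooling-function argument in the style of Hinrichs et al. [2014]. See Section 7.2. ∎

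A diagnostic that reads only the potential and its derivatives at these points cannot tell this target from $\mathcal N(0,I)$. It therefore cannot certify a mean error below $\eta\sqrt d/800$ over this class.

## 5 Conclusion

For regression posteriors of low leverage, KSDs control all moments of fixed order with polynomial dependence on the dimension. The guarantee extends well beyond the range of Gaussian approximation and makes no assumption on how the sample was produced.

We have not optimized the exponents, so the bounds describe complexity and are not yet practical error bars. Two questions remain open. Our expansion requires the leverage to be at most an inverse power of $\log N$, which excludes $d$ proportional to $N$. We also do not know whether the spread condition can be removed for the IMQ kernel.

## 6 Proofs of main results

### 6.1 Tails

The first lemma adapts the Lyapunov argument of Kanagawa et al. [2022, Lemma 3.7].

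**Lemma 6.1.** Let $g_0(x)=-w(x)x$, with $w$ as in (8). For all $x\in\mathbb R^d$,

$$\langle x\rangle^q\,\mathbf 1\{|x|\ge R-1\}\le4\mathcal T_Pg_0(x)+N^Ce^{-R/2}.\tag{9}$$

Moreover, $\mathbb E_P|X|\le R/4$ and $\mathbb E_P\big[\langle X\rangle^q\mathbf 1\{|X|\ge R-1\}\big]\le N^Ce^{-R/2}$.

**Proof.** Convexity and Condition 2.3 give $x\cdot\nabla V\ge|x|\min(|x|,R)/B$. Also $x\cdot\nabla\log w\le q+|x|$. Hence

$$\mathcal T_Pg_0=w\,(x\cdot\nabla V-d-x\cdot\nabla\log w)\ge w\Big(\frac{|x|\min(|x|,R)}B-d-q-|x|\Big).$$

For $|x|\ge R/2$, the bracket is at least $\langle x\rangle$, because $R\ge C_0\sqrt d$. For $|x|\ge R-1$, we have $w\langle x\rangle\ge\langle x\rangle^q/4$. For $|x|<R/2$, we have $w\le N^Ce^{-R/2}$, and the bracket is at least $-N^C$. This proves (9).

Since $\mathbb E_P\mathcal T_Pg_0=0$, the tail bound follows. Finally, $\mathbb E_P[X\cdot\nabla V]=d$ gives $\mathbb E_P|X|\le\sqrt{Bd}+Bd/R\le R/4$. ∎

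### 6.2 Dimension-free Cauchy estimates

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. For a complex matrix $M$, the real and imaginary parts of $a_i\cdot MZ$ are centered Gaussians with variance at most $h\|M\|^2$. Also $d/N^4\le h$. The usual bound on a Gaussian maximum therefore gives

$$\mathbb E\|MZ\|_*^2\le\omega^2\|M\|^2,\qquad\omega^2:=C_1h\log N,\tag{10}$$

where $C_1$ is an absolute constant.

Write $\|F\|_r$ for the supremum over $\Omega_r$ of the modulus, Euclidean norm or operator norm of $F$. If $F$ is holomorphic and $0<\sigma<r$, Cauchy's estimate gives

$$\|\partial_{\zeta_1}\cdots\partial_{\zeta_j}F\|_{r-\sigma}\le(j/\sigma)^j\,\|F\|_r\prod_l\|\zeta_l\|_*.\tag{11}$$

The same estimate holds on concentric $*$-balls. Each coordinate vector has $*$-norm at most $1$.

**Lemma 6.2.** Let $F$ be holomorphic on $\Omega_r$. The following hold at each point of $\Omega_{r-\sigma}$.

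(a) For every matrix $M$, the norm of $M:\nabla^2F$ is at most $4(\omega/\sigma)^2\|M\|\,\|F\|_r$.

(b) If $F$ is scalar, then $|\nabla F|\le(\omega/\sigma)\|F\|_r$.

(c) If $F$ is a Hessian field and $u\in\mathbb C^d$ is a unit vector, then $\|\partial_uF\|_F\le(\omega/\sigma)\|F\|_r$.

**Proof.** Apply (10) and (11) to the identities

$$M:\nabla^2F=\mathbb E\,\partial_{MZ}\partial_ZF,\qquad|\nabla F|^2=\mathbb E|\partial_ZF|^2,$$

$$\|\partial_uF\|_F^2=\mathbb E|(\partial_uF)Z|^2=\mathbb E|(\partial_ZF)u|^2.$$

The last equality uses the symmetry of $\nabla F$. ∎

When $\|W-I\|<1$, define $\log\det W=\operatorname{tr}\log W$ by the power series, and put $\mathcal G(W)=\nabla^2\log\det W$.

**Lemma 6.3.** Let $W,W'$ be holomorphic Hessian fields on $\Omega_r$ with $\|W-I\|_r$ and $\|W'-I\|_r$ at most $1-1/(8B)$. Then

$$\|\mathcal G(W)-\mathcal G(W')\|_{r-\sigma}\le C(\omega/\sigma)^2\|W-W'\|_r.$$

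**Proof.** For unit vectors $u,v\in\mathbb C^d$,

$$u\cdot\mathcal G(W)v=\operatorname{tr}(W^{-1}\partial_u\partial_vW)-\operatorname{tr}(W^{-1}\,\partial_uW\,W^{-1}\,\partial_vW).$$

For a Hessian field $F$, symmetry gives $\operatorname{tr}(M\partial_u\partial_vF)=u\cdot(M:\nabla^2F)v$, which is bounded by Lemma 6.2(a). For Hessian fields $F_1,F_2$, Lemma 6.2(c) gives

$$|\operatorname{tr}(M_1\,\partial_uF_1\,M_2\,\partial_vF_2)|\le(\omega/\sigma)^2\|M_1\|\,\|M_2\|\,\|F_1\|_r\|F_2\|_r.$$

Now replace $W$ by $W'$ one factor at a time. Both fields have norm at most $2$, their inverses have norm at most $8B$, and $\|W^{-1}-W'^{-1}\|\le64B^2\|W-W'\|$. ∎

### 6.3 Proof of Proposition 3.1

We include a complex parameter $\lambda$, which is needed in Section 6.5. The proposition is the case $\lambda=1$.

**Step 1: Parameters.** Put

$$E=\nabla^2V-I,\qquad\theta=\eta+2B^2\rho,\qquad\sigma=\frac\rho{4L},\qquad r_j=\rho-j\sigma.$$

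By Cauchy's estimate, $|\varphi_i'''|\le2B$ on $|\operatorname{Im}t|\le1/2$. Conditions 2.2 and 2.3 then give $\|E\|_\rho\le\theta$. By (5), $\theta\le1-1/(2B)$, so $\sqrt\theta\le1-1/(4B)$.

Let $\epsilon=C(\omega/\sigma)^2$, where $C$ is at least $32B$ and at least the constant in Lemma 6.3. If $C_0$ is large, (5) gives $\epsilon\le\rho/8$. Take $|\lambda|<\theta^{-1/2}$. Since $\rho\le\theta/(2B^2)$,

$$|\lambda|\epsilon\le\frac1{16B}.\tag{12}$$

Define the ray average

$$\mathcal MF(x)=\int_0^1F\big(m+s(x-m)\big)\,ds.$$

Each $\Omega_r$ is convex and contains $m$, so $\|\mathcal MF\|_r\le\|F\|_r$. The operator $\mathcal M$ preserves Hessian fields, and

$$\big(1+(x-m)\cdot\nabla\big)\mathcal MF=F.\tag{13}$$

**Step 2: The diffusion matrix.** Set $W_0=I$ and

$$W_{j+1}=I+\lambda\,\mathcal M\big[E+\mathcal G(W_j)\big].\tag{14}$$

We claim that, for $0\le j\le L$, $W_{j+1}$ is a holomorphic Hessian field on $\Omega_{r_j}$ with

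$$\|W_{j+1}-W_j\|_{r_j}\le\sqrt\theta\,(|\lambda|\epsilon)^j,\qquad\|W_{j+1}-I\|_{r_j}\le1-\frac1{8B}.\tag{15}$$

For $j=0$, this follows from $\mathcal G(I)=0$ and $|\lambda|\theta\le\sqrt\theta$. In the induction step, Lemma 6.3 gives the first bound. The second follows by summation, because (12) gives

$$\sqrt\theta+\sum_{i\ge1}(|\lambda|\epsilon)^i\le1-\frac1{4B}+\frac1{8B}.$$

Put $W=W_{L+1}$ and $\tau=W^{-1}$. Then $\|\tau\|_{r_L}\le8B$.

Now let $\lambda=1$. On $\mathbb B$, the matrix $W$ is real with eigenvalues in $(0,2)$, so $\tau\succeq I/2$. By (4), (13) and (14),

$$\nabla s_W-\nabla^2V=\mathcal G(W_L)-\mathcal G(W_{L+1}).$$

By Lemma 6.3 and (15), the right side has norm at most $\epsilon^{L+1}\le\rho^L$ on $\mathbb B$. With $b=\nabla V(m)-s_W(m)$, integration along a segment gives

$$|\nabla V-s_W-b|\le2R\rho^L\quad\text{on }\mathbb B.\tag{16}$$

Taking $v(x)=u\cdot x$ in (3) proves (6).

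**Step 3: The Stein solution.** For general $\lambda$, set $f_0=f$ and

$$f_{j+1}(x)=\lambda\int_0^1s\;\tau(x):\nabla^2f_j\big(m+s(x-m)\big)\,ds,\qquad g=\tau\sum_{j=0}^{L-1}\mathcal M\nabla f_j.\tag{17}$$

Points of $\Omega_\rho$ have length at most $2N^2$, so $\|f\|_\rho\le N^C$. Apply Lemma 6.2(a) with the fixed matrix $M=\tau(x)$. By induction,

$$\|f_j\|_{r_{L+j}}\le N^C(|\lambda|\epsilon)^j\qquad(0\le j\le L).$$

Since $r_{2L}=\rho/2$ and $\omega/\sigma\le1$, Lemma 6.2(b) and (12) give

$$\|g\|_{\rho/2}\le N^C\qquad\text{for all }|\lambda|<\theta^{-1/2}.\tag{18}$$

All these functions are jointly holomorphic in $(\lambda,x)$, and real when $\lambda$ and $x$ are real.

Let $\lambda=1$ again, and put

$$v_j(x)=\int_0^1\big[f_j(m+s(x-m))-f_j(m)\big]\frac{ds}s.$$

Then $\nabla v_j=\mathcal M\nabla f_j$, $(x-m)\cdot\nabla v_j=f_j-f_j(m)$ and $\tau:\nabla^2v_j=f_{j+1}$. Summing (3) over $v=v_0,\dots,v_{L-1}$ gives

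$$\mathcal T_Pg=f_L-f+\bar f-(\nabla V-s_W)\cdot g,\qquad\bar f=\sum_{j<L}f_j(m).$$

We have $|\bar f|\le N^C$, and $|f_L|\le N^C\rho^L$ on $\mathbb B$. Together with (16) and (18), this proves (7). ∎

The next lemma relates $\bar f$ and $b$ to the target.

**Lemma 6.4.** In Proposition 3.1,

$$|\mathbb E_Pf-\bar f|\le N^C\big(|b|+\rho^L+e^{-R/2}\big).$$

If $m=\mathbb E_PX$, then also $|b|\le N^C(\rho^L+e^{-R/2})$.

**Proof.** Let $\chi(x)=\min\{1,(R-|x|)_+\}$. For $G=g$ or $G=\tau u$, we have $\mathbb E_P\mathcal T_P(\chi G)=0$. Lemma 6.1 therefore gives

$$|\mathbb E_P[\chi\,\mathcal T_PG]|=|\mathbb E_P[\nabla\chi\cdot G]|\le N^Ce^{-R/2}.$$

It also gives $\mathbb E_P[(1-\chi)|f-\bar f|]\le N^Ce^{-R/2}$. Integrating (7) against $\chi\,dP$ now proves the first claim.

For the second, assume $b\ne0$ and integrate (6) against $\chi\,dP$ with $u=b/|b|$. Since $\mathbb E_P(X-m)=0$, Lemma 6.1 gives $|\mathbb E_P[\chi\,u\cdot(X-m)]|\le N^Ce^{-R/2}$. Markov's inequality gives $\mathbb E_P\chi\ge1/2$, so $\mathbb E_P[\chi\,b\cdot\tau u]\ge|b|/4$. The claim follows. ∎

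### 6.4 Proof of Theorem 3.2

Let $m$ be the mean of $Q$, which lies in $\mathbb B$. Write $\mathcal S=\mathcal S_{k_{\rm IMQ}}(Q)$. Since $2R/N^2\le\rho^2$, the support of $Q$ lies in $\{\|x-m\|_*\le\rho^2\}$.

**Step 1: Holomorphic fields are controlled by the KSD.** Let $G$ be a vector field that is holomorphic on $\{\|z-m\|_*<\rho/2\}$, bounded by $1$ there, and real at real points. We claim that

$$|\mathbb E_Q\mathcal T_PG|\le N^C(4\rho)^L+N^{CL}\mathcal S.\tag{19}$$

The IMQ kernel is the mixture $\int_0^\infty e^{-t|x-y|^2}(\pi t)^{-1/2}e^{-t}\,dt$, and the squared KSD is linear in the kernel. The interval $[N^{-4}/2,N^{-4}]$ has mixing weight at least $cN^{-2}$. It therefore contains a $t$ for which the Gaussian KSD is at most $CN\mathcal S$.

Let $p$ be the Taylor polynomial of degree $L$ at $m$ of $e^{t(z-m)\cdot(z-m)}G(z)$. This function is bounded by $e$ on the $*$-ball of radius $\rho/2$, since $|z-m|\le N^2$ there. By Cauchy's estimate on complex lines through $m$, so is each of its homogeneous Taylor terms.

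Put $\tilde G(z)=e^{-t(z-m)\cdot(z-m)}p(z)$. Summing a geometric series gives

$$|G-\tilde G|\le C(4\rho)^L\quad\text{for }\|z-m\|_*\le2\rho^2.$$

By (11), $|\mathcal T_P(G-\tilde G)|\le N^C(4\rho)^L$ on the support of $Q$. Also by (11), $\|\nabla^jp(m)\|_F\le e\,d^{j/2}(2j/\rho)^j$ for $1\le j\le L$. Formula (2) then shows that $\tilde G$ has Gaussian RKHS norm at most $N^{CL}$. This proves (19).

**Step 2: Conclusion.** Apply Proposition 3.1 at $m$. If $b\ne0$, integrate (6) against $Q$ with $u=b/|b|$. The linear term vanishes and $\mathbb E_Q[b\cdot\tau u]\ge|b|/2$. Applying (19) to $\tau u/(8B)$ gives

$$|b|\le N^C(4\rho)^L+N^{CL}\mathcal S.$$

Integrating (7) against $Q$ and applying (19) to a multiple of $g$ gives a bound of the same form for $|\mathbb E_Qf-\bar f|$. Lemma 6.4 bounds $|\mathbb E_Pf-\bar f|$. Add the two bounds and take the supremum over $f$. ∎

### 6.5 Proof of Theorem 3.3

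Take $m=\mathbb E_PX$, which lies in $\mathbb B$ by Lemma 6.1. Use the construction of Section 6.3, and write $F^{[k]}$ for the coefficient of $\lambda^k$ in $F$.

**Step 1: Truncation.** By (18) and Cauchy's estimate in $\lambda$, we have $\|g^{[k]}\|_{\rho/2}\le N^C\theta^{k/2}$. The real field $\hat g=\sum_{k\le L}g^{[k]}$ is therefore within $N^C\theta^{L/2}$ of $g|_{\lambda=1}$ on $\Omega_{\rho/2}$. By (11), a bound of the same form holds for their Stein transforms on $\mathbb B$. Using (7), Lemma 6.4 and $\rho\le\theta$, we obtain

$$|\mathcal T_P\hat g+f-\bar f|\le N^C\big(\theta^{L/2}+e^{-R/2}\big)\quad\text{on }\mathbb B.\tag{20}$$

**Step 2: The structure of $\hat g$.** An *atom of weight $k$* is a function

$$(x-m)^\alpha\prod_{l=1}^r\varphi_{i_l}^{(n_l)}\Big(a_{i_l}\cdot\big(m+s_l(x-m)\big)\Big),\qquad s_l\in[0,1],\quad n_l\ge2,\quad\sum_ln_l\le2k,$$

where $\alpha$ is a multi-index with $|\alpha|\le q$. Note that $r\le k$. We represent functions as integrals of atoms against signed measures on the parameters, and call the total variation of such a measure its *mass*.

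Suppose each coefficient $F^{[k]}$ is represented by atoms of weight $k$, with mass $\mu_k$. For a small $\lambda_0>0$, put

$$[\![F]\!]=\sum_{k=0}^{L+1}\lambda_0^k\mu_k.$$

The natural representations obey three rules.

- **Products.** Weights add, so $[\![FF']\!]\le[\![F]\!]\,[\![F']\!]$. In every product below, at most one factor has a nonconstant monomial part.
- **Ray averages.** Substituting $m+s(x-m)$ for $x$ maps an atom to $s^{|\alpha|}$ times an atom of the same weight. The integrals in (14) and (17) therefore do not increase $[\![\cdot]\!]$.
- **Derivatives.** A partial derivative multiplies mass by at most $r+q$, since $|a_i|\le1$, and it does not change $r$. One or two derivatives raise the weight by at most one. Hence $[\![\lambda\partial_aF]\!]$ and $[\![\lambda\partial_a\partial_bF]\!]$ are at most $\lambda_0(L+q)^2[\![F]\!]$.

Each entry of $E$ is represented by atoms of weight $1$, with mass at most $1+B^2+N$. Choose $\lambda_0=N^{-C}$ so that

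$$4d^2\lambda_0\big(1+B^2+N+(L+q)^2\big)\le1.$$

We claim that every entry of $Y_j=W_j-I$ has $[\![\cdot]\!]\le1/(2d)$. This is clear for $j=0$. If it holds for $j$, the entries of $Y_j^p$ have $[\![\cdot]\!]\le2^{-p}/d$ for $p\ge1$. Hence $[\![\log\det W_j]\!]\le1$. Only finitely many powers contribute to each coefficient, since $Y_j$ vanishes at $\lambda=0$. The recursion (14) and the three rules now give the claim for $j+1$.

The Neumann series gives $[\![\tau_{ab}]\!]\le2$. Expanding $f$ about $m$ gives $[\![f]\!]\le(\sqrt d+R)^q$. By (17),

$$[\![f_{j+1}]\!]\le2d^2\lambda_0(L+q)^2[\![f_j]\!]\le\tfrac12[\![f_j]\!],$$

and so $[\![\lambda g_a]\!]\le N^C$ for each component $g_a$.

It follows that each component of $\hat g$ is represented by atoms of weight $L+1$, with mass at most $\lambda_0^{-L-1}N^C\le N^{CL}$. In every term, $f$ has been differentiated at least once, so $|\alpha|\le q-1$.

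**Step 3: The RKHS norm.** Fix a smooth cutoff on $\mathbb R$ that equals $1$ on $[-R,R]$, vanishes outside $[-R-1,R+1]$, and has $C^2$ norm at most $C$. Each univariate factor of an atom is a function of $a_{i_l}\cdot x$. Multiply it by the cutoff of that variable. Call the resulting field $\tilde g$. Since $|a_i\cdot x|\le R$ on $\mathbb B$, we have $\mathcal T_P\tilde g=\mathcal T_P\hat g$ there.

The $l$-th modified factor has $C^2$ norm and $H^2(\mathbb R)$ norm at most $C\sqrt R\,n_l!$, and it depends continuously on $s_l$ in these norms. Moreover, $\prod_ln_l!\le(2L+2)!\le N^{CL}$. The monomial has norm at most $(1+R)^{q-1}$ for the kernel $(1+x\cdot y)^{q-1}$.

Expanding the exponential in (8) shows that

$$k_A(x,y)-\frac1{N^rr!}(1+x\cdot y)^{q-1}\prod_{l=1}^r\kappa\big(a_{i_l}\cdot(x-y)\big)$$

is positive semidefinite. By the facts in Section 2.1, each modified atom has $k_A$-norm at most $N^{CL}$. Integrating over the atoms gives

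$$\|\tilde g\|_{k_A}\le N^{CL},\qquad|\mathcal T_P\tilde g(x)|\le N^{CL}\langle x\rangle^q\quad(x\in\mathbb R^d).\tag{21}$$

The second bound uses $|\alpha|\le q-1$ and $|\nabla V(x)|\le C|x|$.

**Step 4: Conclusion.** By (20) and (21),

$$|\mathbb E_Qf-\bar f|\le N^{CL}\mathcal S_{k_A}(Q)+N^C\big(\theta^{L/2}+e^{-R/2}\big)+N^{CL}\,\mathbb E_Q\big[\langle X\rangle^q\mathbf 1\{|X|>R\}\big].$$

The second term of (8) gives $\|g_0\|_{k_A}\le\sqrt d$. By (9), the last expectation is at most $4\sqrt d\,\mathcal S_{k_A}(Q)+N^Ce^{-R/2}$. Lemma 6.4 bounds $|\mathbb E_Pf-\bar f|$, which completes the proof. ∎

### 6.6 Rates and sample sizes

**Proof of Corollary 3.4.** Take $\rho=N^{-\delta/8}$. For large $N$, the pair $(\rho,L)$ is admissible whenever $L\le N^{\delta/8}$. In case (a) we have $4\rho\le N^{-\delta/20}$, and in case (b) we have $(\eta+2B^2\rho)^{1/2}\le N^{-\delta/20}$.

Put $\mathcal S'=\mathcal S+e^{-N^{\delta/8}}$. In either case, the relevant theorem gives a constant $C_2\ge1$, depending only on $q$ and $B$, such that

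$$M_q(P,Q)\le N^{C_2-\delta L/20}+N^{C_2L}\mathcal S'.$$

If $\mathcal S'\ge N^{-2C_2}$, take $L=1$ to get $M_q\le2N^{3C_2}\mathcal S'$. Otherwise take $L=\lfloor\log(1/\mathcal S')/(2C_2\log N)\rfloor$, which lies in $[1,N^{\delta/8}]$. This gives

$$M_q(P,Q)\le N^{C_2+1}(\mathcal S')^{\delta/(40C_2)}+(\mathcal S')^{1/2}.$$

Both bounds imply (1) for large $N$. ∎

**Proof of Corollary 3.5.** In Theorem 3.3, take $\rho=1/(4B^3)$, so that $\eta+2B^2\rho\le1-1/(2B)$. For $L=\lceil C'\ell\rceil$ with $C'$ large, the first term is at most $\varepsilon/2$. The pair $(\rho,L)$ is admissible if $c$ is small. The hypotheses on $R$ and $\mathcal S_{k_A}(Q)$ make the second term at most $\varepsilon/2$ if $C$ is large. ∎

**Proof of Proposition 3.6.** Stein's identity removes the off-diagonal terms, so $\mathbb E\,\mathcal S(P_n)^2=\mathbb E_Pk_P(X,X)/n$. For both kernels,

$$k_P(x,x)\le2|\nabla V(x)|^2k(x,x)+2\sum_a\partial_{x_a}\partial_{y_a}k(x,y)\big|_{y=x}\le N^C\langle x\rangle^{2q+2}.$$

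Under a log-concave law, each moment of $|X|$ is bounded by a constant times the corresponding power of $\mathbb E|X|$ (Borell's lemma; see Ledoux [2001]). With Lemma 6.1, this proves the first claim. By Markov's inequality, the right side of (1) is at most $\varepsilon$ for both kernels with probability at least $0.995$.

Conditioned on $\mathbb B$, the law $P$ is $1/B$-strongly log-concave. Under this conditional law, $a_i\cdot X$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2Bh)}$ [Ledoux, 2001]. Take $t=N^{-\delta/4}/2$. By Lemma 6.1 and a union bound, the support or spread requirement fails with probability at most

$$n\big(N^Ce^{-R/2}+2Ne^{-N^{\delta/2}/(8B)}\big).$$

This is below $0.005$ for large $N$, since $\log n\le(C/\delta)(\log N+N^{\delta/10})$. ∎

## 7 Auxiliary results

### 7.1 Proof of Proposition 4.1

Let $\Xi$ be the matrix with rows $\xi_i$, and let $\Xi_J$ be its restriction to the rows in $J$. The standard Gaussian bounds [Davidson and Szarek, 2001] state that each of

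$$\|\Xi_J\|\le\sqrt{|J|}+\sqrt d+t,\qquad s_{\min}(\Xi)\ge\sqrt N-\sqrt d-t$$

fails with probability at most $e^{-t^2/2}$.

In the first bound, take $t^2=6|J|\log(eN/|J|)$ and sum over all nonempty $J$. In the second, take $t=\sqrt N/4$. With probability at least $1-2/N$, we then have $\Xi^\top\Xi\succeq NI/4$ and, for all nonempty $J$,

$$\|\Xi_J\|^2\le C\big(d+|J|\log(eN/|J|)\big)\le C\big(d+\sqrt{|J|N}\big).\tag{22}$$

Let $J=\{i:|\xi_i\cdot\hat\beta|>T\}$. Since $\|\Xi\|^2\le CN$, we have $|J|\le CNb_0^2/T^2$. Choose $T$ to be a large multiple of $b_0$. Then (22) gives $\|\Xi_J\|^2\le N/8$. The logistic weights are bounded below outside $J$, so $H\succeq cNI$.

Set $a_i=H^{-1/2}\xi_i$ and $\varphi_i(t)=\log(1+e^{t+\xi_i\cdot\hat\beta})-y_it$. Condition 2.2 follows from (22). Condition 2.1 holds because $\varphi_i''$ is a real translate of $1/(4\cosh^2(t/2))$, and $|\cosh(t/2)|\ge\cos(1/2)$ on the strip.

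For Condition 2.3, note that $\nabla^2V(0)=I$. Fix $|x|\le R$, put $t=(d/N)^{1/8}$, and now let $J=\{i:|a_i\cdot x|>t\}$. Then $|J|\le BR^2/t^2=BNt^2$. Since $|\varphi_i''|$ and $|\varphi_i'''|$ are at most $1/4$ on $\mathbb R$, (22) gives

$$\|\nabla^2V(x)-I\|\le Bt+\Big\|\sum_{i\in J}a_ia_i^\top\Big\|\le Ct.$$

The remaining inequalities in the conditions hold when $d/N$ is small and $N$ is large. ∎

### 7.2 Proof of Proposition 4.2

We use the symmetric form of Lasry–Lions regularization [Lasry and Lions, 1986, Bernard, 2010]. Define

$$I_tF(x)=\inf_y\Big\{F(y)+\frac{|x-y|^2}{2t}\Big\},\qquad S_tF=-I_t(-F),\qquad\mathcal R=S_{1/\eta}\,I_{2/\eta}\,S_{1/\eta}.$$

The operator $\mathcal R$ is monotone. Direct calculation shows that it fixes every quadratic with Hessian $\gamma I$, $|\gamma|<\eta$.

For bounded $F$, the function $\mathcal RF$ has an $\eta$-Lipschitz gradient. Indeed, $\mathcal RF+\eta|x|^2/2$ is a supremum of affine functions, so it is convex. With $G=I_{2/\eta}S_{1/\eta}F$,

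$$\mathcal RF(x)-\frac\eta2|x|^2=\sup_y\Big\{G(y)-\frac\eta4|y|^2-\frac\eta4|y-2x|^2\Big\}$$

is concave, because the expression in braces is jointly concave.

Let $D$ consist of the given points and the origin. Put $\alpha=\eta/200$ and

$$\psi(x)=\alpha d\,\sin\big(e_1\cdot x/\sqrt d\big).$$

Let $F=0$ within distance $\sqrt d/4$ of $D$, and $F=\psi$ elsewhere. Set $V=|x|^2/2+\mathcal RF$.

If $\operatorname{dist}(x,D)\le\sqrt d/8$, then $|F(y)|\le64\alpha|y-x|^2$ for all $y$. If $\operatorname{dist}(x,D)\ge\sqrt d/2$, then for all $y$,

$$|F(y)-\psi(x)-\nabla\psi(x)\cdot(y-x)|\le17\alpha|y-x|^2.$$

In each case, $F$ lies between two quadratics that touch at $x$ and are fixed by $\mathcal R$. So $\mathcal RF(x)=0$ in the first case and $\mathcal RF(x)=\psi(x)$ in the second. This proves the first two assertions.

Let $P'$ have potential $|x|^2/2+\psi$, and write $X_1=e_1\cdot X$. Integration by parts gives

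$$\mathbb E_{P'}X_1=-\alpha\sqrt d\;\mathbb E_{P'}\cos(X_1/\sqrt d),\qquad\mathbb E_{P'}X_1^2\le2+\alpha^2d.$$

Hence $|\mathbb E_{P'}X_1|\ge0.9\,\alpha\sqrt d$ for large $d$.

By Anderson's inequality and the chi-square Chernoff bound, every ball of radius $\sqrt d/2$ has standard Gaussian measure at most $e^{-0.3d}$. Thus $\mathcal RF$ and $\psi$ differ on a set of Gaussian measure $p\le(n+1)e^{-0.3d}$. Both functions are bounded by $\alpha d$ in absolute value. By Cauchy–Schwarz, the means of $X_1$ under the two distributions differ by at most

$$e^{2\alpha d}\sqrt p\,(1+\alpha\sqrt d)\le e^{-d/20}$$

for large $d$. Since $\eta\ge1/d$, the mean under $e^{-V}$ has norm at least $\alpha\sqrt d/2=\eta\sqrt d/400$. ∎
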